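# The spectrum of the risk measure and the complexity of stochastic equilibrium problems with many scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how the cost of computing a risk-averse equilibrium depends on the risk measure when the market has fixed dimension and the number $K$ of scenarios grows. Costs are quadratic, constraints are polyhedral with relatively complete recourse, and each agent is risk neutral or uses a given computable spectral risk measure. For variational equilibria of the game with shared constraints, the answer is governed by the number $\ell$ of average value-at-risk levels in the measure. If $\ell$ is finite, a scenario decomposition finds a $\delta$-equilibrium in $K(H/\delta)^{O(\ell+1)}$ operations, where $H$ bounds the data. No monotonicity is needed. Under the hypothesis that End-of-Line requires time exponential in the number of gates, the exponent must grow linearly with $\ell$, even with two risk-averse agents and one risk-neutral agent. Under that hypothesis, therefore, a fully polynomial approximation scheme exists in every fixed dimension exactly for finite mixtures of the mean and average values-at-risk. Without the hypothesis, we prove PPAD-hardness at polynomial precision when the spectrum grows at least linearly on an interval, and at exponential precision for every computable spectral measure other than the mean. The complementarity model behaves differently: for monotone markets of fixed dimension and any computable spectrum, it is solvable in time polynomial in the input length and $\log(1/\delta)$.

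**Keywords** stochastic equilibrium · spectral risk measure · generalized Nash game · scenario decomposition · approximation scheme · PPAD

**Mathematics Subject Classification (2020)** 90C15 · 90C33 · 91A68 · 68Q17

## 1 Introduction

Models of electricity and gas markets often have few agents and many scenarios. The network and its participants are given, while the description of demand, weather and fuel costs is refined as far as the solver permits. When the agents are risk neutral, the model is typically a monotone variational inequality (VI), and it can be decomposed along scenarios [24]. Risk aversion is an important determinant of investment [7], but it removes this structure. With complete markets for risk one recovers a planner's problem [22, 23]. Without them, even small examples have several isolated equilibria [12]. Convergence results for risk-averse games, such as those in [19], restrict the interaction between the players.

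Our starting point is the work of Luna, Sagastizábal and Solodov [16]. They formulate the market both as a game with shared constraints and as a mixed complementarity problem (MCP), and they approximate both models by smoothing the average value-at-risk (AVaR). On their gas network, the risk-neutral game with 64 scenarios takes under two seconds, whereas no risk-averse instance with 32 scenarios was solved. They identify two obstacles to decomposition. The value-at-risk variables couple all the scenarios [16, Sec. 4.2]. Also, a recourse function cannot be defined without a rule for selecting among second-stage solutions [16, Sec. 2.4]. Decomposition along scenarios is left there for future work.

We ask when a market of fixed dimension can be solved efficiently for arbitrarily many scenarios. For spectral risk measures and linear-quadratic markets, the answer depends on the number $\ell$ of AVaR levels that make up the measure.

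- If $\ell$ is finite, the game has a two-stage formulation and an approximation scheme whose operation count is linear in $K$. The exponent of the precision is $O(\ell+1)$. This covers the mean-AVaR measure of [16].
- Under an exponential-time hypothesis for PPAD, the linear growth of this exponent is unavoidable. If $\ell$ is infinite, there is then no fully polynomial scheme. For spectra that grow at least linearly on an interval, such as the Gini and exponential spectra, it suffices to assume that PPAD is not solvable in polynomial time.
- If $\ell\ge1$, solving the game to exponential precision is PPAD-hard.
- For monotone markets of fixed dimension, the MCP can be solved to exponential precision in polynomial time, whatever the computable spectrum.

The lower bounds hold in one absolute dimension, on markets whose risk-neutral version consists of $K$ independent convex quadratic programs. These are worst-case statements. Our algorithms have large exponents, and we make no claim about their practical speed.

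One mechanism explains both the upper and the lower bounds. Scenarios that tie at a value-at-risk have a common cost, and their risk-adjusted probabilities have a prescribed sum. Each level thus lets the scenarios share one number and add up another. With finitely many levels, this traffic can be enumerated. With many levels, two agents can carry out an arbitrary computation through it.

The complexity of finite games with risk-sensitive players is studied in [11, 17]. There, the strategy sets or the number of players grow, and the risk-neutral problem is already hard. We know of no earlier classification of risk measures for markets of fixed dimension. Finite AVaR mixtures also have a special role in statistics, being elicitable jointly with their quantiles [10].

We borrow several techniques. Enumerating aggregates is standard for aggregative games [3, 15], and trimming lists of partial sums goes back to knapsack algorithms [14]. Evaluating a circuit by a quadratic program with geometrically decreasing weights is taken from [9]. Our fixed-point construction is in the tradition of the path embeddings in [13, 26], and it erases data by the inverse map, as in reversible computation [5]. Cutting an instance into blocks to trade dimension against size is a common device in fine-grained complexity; see [21]. Geometric scales were used to prove hardness at exponential precision for anonymous games in [6].

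Section 2 describes the models and states the results. Section 3 gives the two-stage formulation and the approximation scheme. Section 4 shows how a market simulates a network of equations, and Section 5 derives the lower bounds. Section 6 treats the complementarity model.

We write $[a]^+=\max\{a,0\}$, $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and $\mathbb E$ for the expectation over scenarios. The projection onto an interval $J$ is $P_J$. The *height* of a rational number is the larger of the absolute values of its numerator and denominator.

## 2 Equilibrium Problems with Spectral Risk Measures

### 2.1 The Setting

There are $N$ agents and $K$ scenarios with rational probabilities $p_k>0$. Agent $i$ picks a here-and-now decision $z^i$ in a nonempty polytope $Z^i$. For each $k$, the agent also picks a wait-and-see decision $q^i_k$ such that $(z^i,q^i_k)$ lies in a polytope $X^i_k$. The shared constraint is $\sum_i h^i_k(q^i_k)\ge0$, with $h^i_k$ affine; we orient it as supply minus demand.

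The investment cost $I^i(z^i)$ is convex and quadratic. The operating cost $c^i_k(q_k)$ is quadratic in $q_k=(q_k^1,\dots,q_k^N)$ and convex in $q^i_k$. We collect the individual and shared constraints of scenario $k$ in the system

$$A_kz+B_kq_k\le b_k. \tag{1}$$

Throughout, recourse is relatively complete: (1) is solvable for every $k$ and every $z\in Z:=\prod_iZ^i$. All data are rational, and the constraint matrices are integer.

The market has *dimension at most $D$* if $D$ bounds $N$, the dimensions of $z$ and $q_k$, the number of rows in (1), and the number of inequalities defining $Z$. Its *magnitude* $H$ is the least integer $\ge2$ bounding the absolute values of all coefficients and of all coordinates of points of $Z^i$ and $X^i_k$. Its encoding length is $L$. The market is *monotone* if each map $F_k(q):=(\nabla_{q^i}c^i_k(q))_{i=1}^N$ is monotone.

### 2.2 Spectra and Their Levels

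A *spectrum* is a nondecreasing function $\varphi:(0,1)\to[0,\infty)$ with integral one. The associated risk measure [1] of a loss $Y$ with quantile function $F_Y^{-1}$ is

$$R_\varphi(Y)=\int_0^1F_Y^{-1}(t)\,\varphi(t)\,dt .$$

We call $\varphi$ *computable* if $\int_0^t\varphi$ can be evaluated at a rational $t$, to any number of bits, in polynomial time.

A *level* of $\varphi$ is a point of $(0,1)$ having no neighborhood on which $\varphi$ is constant. Let $\ell$ be the number of levels. Then $\ell=0$ means $R_\varphi=\mathbb E$, and $\ell$ is finite exactly when

$$R_\varphi=\kappa_0\mathbb E+\sum_{l=1}^{\ell}\kappa_l\,AVaR_{\alpha_l},\qquad AVaR_\alpha(Y)=\min_u\Big\{u+\frac{\mathbb E[Y-u]^+}{1-\alpha}\Big\}, \tag{2}$$

for nonnegative weights $\kappa_l$ with sum one. The minimum is attained at an $\alpha$-quantile [25].

We shall also use the dual description. Given an ordering $\prec$ of the scenarios, lay them out in that order as consecutive subintervals of $(0,1)$ of lengths $p_k$. Let $\lambda^\prec_k$ be the mean of $\varphi$ on the subinterval of scenario $k$, and let $\Lambda$ be the convex hull of the vectors $\lambda^\prec$. By the rearrangement inequality,

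$$R_\varphi(Y)=\max_{\lambda\in\Lambda}\mathbb E[\lambda Y]. \tag{3}$$

The maximum is attained at $\lambda^\prec$ whenever $Y$ is nondecreasing along $\prec$. Every $\lambda\in\Lambda$ is nonnegative and has mean one.

### 2.3 Approximate Equilibria in the Two Models

Let $R^i$ be the risk measure of agent $i$, and let $C$ be the polytope of profiles $x=(z,q_1,\dots,q_K)$ satisfying $z\in Z$ and (1). In the **game**, agent $i$ minimizes $\theta^i(x)=I^i(z^i)+R^i\big((c^i_k(q_k))_k\big)$. We measure accuracy by the Nikaidô–Isoda gap

$$\operatorname{Gap}(x)=\max_{\tilde x\in C}\sum_{i}\big[\theta^i(x)-\theta^i(\tilde x^i,x^{-i})\big].$$

Its zeros in $C$ are the variational equilibria, that is, the solutions of the set-valued VI considered in [16]. They exist by [18]. A *$\delta$-equilibrium of the game* is a point $x\in C$ with $\operatorname{Gap}(x)\le\delta$.

In the **MCP**, agent $i$ takes prices $\pi_k\ge0$ and the rivals' decisions as given. Subject only to the individual constraints, the agent minimizes $I^i(z^i)+R^i(Y^i)$, where

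$$Y^i_k=c^i_k(q_k)-\langle\pi_k,h^i_k(q^i_k)\rangle .$$

A *$\delta$-equilibrium of the MCP* is a point $(z,q,\pi)$ with $z\in Z$ and $\pi\ge0$ such that:

- each inequality in (1) holds within $\delta$;
- $|\langle\pi_k,\sum_ih^i_k(q^i_k)\rangle|\le\delta$ for all $k$;
- no agent has a feasible decision that lowers its objective by more than $\delta$.

In both models we take $\delta\in(0,1]$.

### 2.4 The Classification

An instance of End-of-Line consists of Boolean circuits $\mathrm{succ},\mathrm{pred}:\{0,1\}^d\to\{0,1\}^d$, of fan-in at most two, with $\mathrm{pred}(0)=0\ne\mathrm{succ}(0)$. A solution is a vertex $\mathbf x$ with $\mathrm{pred}(\mathrm{succ}(\mathbf x))\ne\mathbf x$, or a vertex $\mathbf x\neq0$ with $\mathrm{succ}(\mathrm{pred}(\mathbf x))\ne\mathbf x$. This problem defines the class PPAD [20]. Let $s$ be the total number of gates, inputs included.

**Hypothesis (E)** *There is $c>0$ such that no deterministic algorithm solves End-of-Line in time $O(2^{cs})$.*

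This is somewhat stronger than the exponential-time hypothesis for PPAD in [2], which allows a polylogarithmic loss in the exponent. We indicate explicitly where (E) is used.

Our hard instances have a special form. Call a market *elementary* if:

- its scenarios are equally likely and it has no here-and-now variables;
- one agent is risk neutral, with a convex cost depending only on its own decisions;
- every other agent uses $R_\varphi$, has one scalar decision per scenario, and has an affine cost.

Elementary markets are monotone. If all their agents are made risk neutral, they split into $K$ convex quadratic programs.

**Theorem 1 (Complexity of the game)**
*Let $\varphi$ be a computable spectrum with $\ell$ levels. Consider the problem of finding a $\delta$-equilibrium of the game, in markets of dimension at most $D$ whose agents are risk neutral or use $R_\varphi$.*

(i) *If $\ell<\infty$, the problem can be solved with $O\big(K(H/\delta)^{C_D(\ell+1)}\big)$ arithmetic operations on numbers of polynomial length. Here $C_D$ depends only on $D$, and the implied constant depends only on $D$ and $\varphi$.*

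*There is an absolute constant $D_0$ such that, for $D\ge D_0$, the following hold even for elementary markets and $\delta=1$.*

(ii) *Assume (E). There is $\gamma>0$, independent of $\varphi$, such that any algorithm with running time $O((LH)^e)$ has $e\ge\gamma\ell-1$. In particular, no such algorithm exists if $\ell=\infty$. Two risk-averse agents suffice.*

(iii) *Suppose $\varphi(t')-\varphi(t)\ge a(t'-t)$ for some $a>0$ and all $t<t'$ in some open interval. Then the problem is PPAD-hard with two risk-averse agents and $H\le K^{O(1)}$.*

(iv) *If $\ell\ge1$, the problem is PPAD-hard with eight risk-averse agents and $H$ unrestricted.*

We call an algorithm *fully polynomial* if its running time is polynomial in $L$ and $H/\delta$.

**Corollary 1 (Tractable risk measures for the game)**
*Let $\varphi$ be a computable spectrum.*

(a) *Under (E), the game has a fully polynomial scheme in every fixed dimension if and only if $R_\varphi$ is a finite mixture (2).*

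(b) *If PPAD is not solvable in polynomial time, then monotone games of every fixed dimension are solvable in time polynomial in $L$ and $\log(1/\delta)$ if and only if $R_\varphi=\mathbb E$.*

The only assertion here not contained in Theorem 1 is the "if" part of (b). It is classical: a monotone affine VI reduces to convex quadratic programming.

**Theorem 2 (Complexity of the MCP)**
*Fix $D$ and a computable spectrum for each agent. For monotone markets of dimension at most $D$, a $\delta$-equilibrium of the MCP can be found in time polynomial in $L$ and $\log(1/\delta)$.*

## 3 An Approximation Scheme for Finitely Many Levels

In this section each agent may have its own measure (2), with parameters $\kappa^i_l$ and $\alpha^i_l$. Since $|R_\varphi(Y)-R_{\varphi'}(Y)|\le\|Y\|_\infty\|\varphi-\varphi'\|_1$, we may round the parameters and take them rational. Put $\rho^i_l=\kappa^i_l/(1-\alpha^i_l)$. Enlarging $H$ by a constant factor, we assume $\kappa_0^i+\sum_l\rho^i_l\le H$.

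Exponents written $O(1)$ depend only on $D$. We fix a sufficiently large $\hat H=H^{O(1)}$. In particular, $\hat H$ bounds $|c^i_k(q)|$ for $\|q\|_\infty\le H$.

A *link* is a pair $(z,u)\in Z\times[-\hat H,\hat H]^{N\ell}$. A *response* of scenario $k$ to this link is a triple $(q_k,\nu_k,y_k)$, where $q_k$ satisfies (1), $\nu_k$ has one entry in $[0,\hat H]$ for each row of (1), and $y_k\in[0,1]^{N\ell}$. Define

$$\lambda^i_k=\kappa^i_0+\sum_l\rho^i_ly^i_{lk},\qquad g_k=\big(\lambda^i_k\nabla_{q^i}c^i_k(q_k)\big)_{i=1}^N .$$

The residual of the response is

$$r_k=2H\|g_k+B_k^\top\nu_k\|_1+\langle\nu_k,b_k-A_kz-B_kq_k\rangle+\sum_{i,l}\rho^i_l\,d^i_{lk},$$

where $d^i_{lk}=[c^i_k(q_k)-u^i_l]^+-y^i_{lk}\,(c^i_k(q_k)-u^i_l)\ge0$. Given one response per scenario, the master residual is

$$r_0=\max_{\tilde z\in Z}\big\langle\nabla I(z)+\mathbb E[A^\top\nu],\,z-\tilde z\big\rangle+2\hat H\sum_{i,l}\rho^i_l\,\big|1-\alpha^i_l-\mathbb E[y^i_l]\big|,$$

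with $\nabla I=(\nabla I^i)_i$.

**Proposition 1 (A two-stage formulation of the game)**
*For any link and responses, the profile $x=(z,q_1,\dots,q_K)$ lies in $C$ and satisfies*

$$\operatorname{Gap}(x)\le r_0+\sum_kp_kr_k. \tag{4}$$

*Conversely, every variational equilibrium arises from a link and responses whose residuals are all zero.*

*Proof* Fix $\tilde x\in C$ and an agent $i$, whose index we omit. Let $Y$ and $\tilde Y$ be its operating costs at $x$ and at $(\tilde x^i,x^{-i})$. Taking $u=u_l$ in (2) gives

$$(1-\alpha_l)AVaR_{\alpha_l}(Y)\le\mathbb E[y_lY]+\mathbb E[d_l]+\hat H\,|1-\alpha_l-\mathbb Ey_l|.$$

For $\tilde Y$, the minimum in (2) is attained in $[-\hat H,\hat H]$. Since $[a]^+\ge ya$ for $y\in[0,1]$,

$$(1-\alpha_l)AVaR_{\alpha_l}(\tilde Y)\ge\mathbb E[y_l\tilde Y]-\hat H\,|1-\alpha_l-\mathbb Ey_l|.$$

Multiply by $\rho_l$, sum over levels and agents, and use convexity of the costs. Apart from the last terms of $r_0$ and of $\sum_kp_kr_k$, the sum defining the gap is then bounded by

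$$\langle\nabla I(z),z-\tilde z\rangle+\sum_kp_k\langle g_k,q_k-\tilde q_k\rangle .$$

Feasibility of $\tilde x$ gives

$$\langle g_k,q_k-\tilde q_k\rangle\le2H\|g_k+B_k^\top\nu_k\|_1+\langle\nu_k,b_k-A_kz-B_kq_k\rangle+\langle A_k^\top\nu_k,z-\tilde z\rangle,$$

and (4) follows.

Now let $x$ be a variational equilibrium, and let $u^i_l$ be an $\alpha^i_l$-quantile of the operating cost of agent $i$. By subdifferential calculus, there are $y^i_{lk}\in[0,1]$ with $\mathbb Ey^i_l=1-\alpha^i_l$ and $d^i_{lk}=0$, such that $x$ minimizes the linear function

$$\tilde x\mapsto\langle\nabla I(z),\tilde z\rangle+\sum_kp_k\langle g_k,\tilde q_k\rangle$$

over $C$. By relatively complete recourse and linear programming duality, for $\tilde z\in Z$ the minimum of $\langle g_k,\cdot\rangle$ subject to (1) equals

$$V_k(\tilde z):=\max\big\{\langle\nu,A_k\tilde z-b_k\rangle:\ \nu\text{ a vertex of }\{\nu\ge0:B_k^\top\nu=-g_k\}\big\}.$$

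Because $B_k$ is integer, Cramer's rule bounds these vertices by $\hat H$. The point $z$ minimizes $\langle\nabla I(z),\cdot\rangle+\sum_kp_kV_k$ over $Z$. Hence there are convex combinations $\nu_k$ of optimal vertices for which the first term of $r_0$ vanishes. Each $\nu_k$ is dual optimal and each $q_k$ is primal optimal, so $r_k=0$. □

*Proof of Theorem 1(i)* Let $\eta=\delta H^{-O(1)}$ be sufficiently small. An $\eta$-net of a polytope is obtained by taking one of its points in each grid cube of side $\eta$ that it meets. For each link in an $\eta$-net, do the following.

1. For each scenario, list an $\eta$-net of its responses. Attach to each response the *record* $(A_k^\top\nu_k,y_k,r_k)$. Records lie in a cube of side $H^{O(1)}$ and dimension $m=O(\ell+1)$.
2. Place the scenarios at the leaves of a balanced binary tree. A *selection* at a node consists of one response for each scenario below it. Its record is the conditional mean of their records.
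3. Work upward. At a node of height $j$, combine every selection kept at one child with every selection kept at the other. Keep one result for each occupied grid cube of side $\eta/(j+1)^2$ in the space of records. Selections are stored by pointers.

The right side of (4) depends only on the link and the record at the root. Output the profile for which it is least.

To prove correctness, take a link and responses with zero residuals, and a net link within $\eta$ of that link. System (1) remains solvable at the net link. Hoffman's bound for an integer matrix has constant at most the number of variables times the largest absolute subdeterminant [27, Sec. 10.4]. Thus (1) has a solution within $H^{O(1)}\eta$ of the exact $q_k$. All residuals are $H^{O(1)}$-Lipschitz in the maximum norm. So some choice of listed responses makes the right side of (4) at most $H^{O(1)}\eta$.

A parent's record is a convex combination of its children's records. By induction, the record of that choice is within $\eta\sum_j(j+1)^{-2}\le2\eta$ of a record kept at the root. The output therefore has gap at most $H^{O(1)}\eta\le\delta$.

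There are $O(K2^{-j})$ nodes of height $j$, and each costs $(j+1)^{4m}(H/\delta)^{O(m)}$ operations. The sum over $j$ converges. There are $(H/\delta)^{O(m)}$ links, which gives the stated bound. The nets come from linear programs of fixed dimension and records are weighted averages, so all numbers have polynomial length. □

*Remark 1 (On selections)* The selection sought in [16, Sec. 2.4] is here made by the master. Each scenario reports a possibly nonconvex set of responses, and the master chooses among them using only their averages.

*Remark 2 (Infinitely many levels)* Any spectrum can be approximated in $L_1$ by step spectra. Hence, for each fixed value of $H/\delta$, a number of operations linear in $K$ suffices for every spectral measure. Theorem 1(ii) concerns the dependence on $H/\delta$.

## 4 Simulating Networks of Equations by Markets

In this section and the next, exponents $O(1)$ are absolute. A *formula* is a function built from affine maps and at most $G$ positive-part operations. Here $G$ is an absolute constant, large enough for the constructions of Section 5.

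### 4.1 Networks and Bands

A *network* consists of *cells* and *channels*, and the channels are partitioned into *groups*. Cell $j$ has a real variable $\xi_j$ and a formula $\zeta_j(\xi_j)$. It reads one channel $\beta(j)$ and writes formulas $g_{j\beta}(\xi_j)$ on some other channels $\beta$. We set $g_{j\beta}=0$ on all remaining channels, including $\beta(j)$.

The *aggregate* of channel $\beta$ is $a_\beta=\sum_jg_{j\beta}(\xi_j)$. Each channel has a formula $f_\beta(a)$ depending only on the aggregates of its group. The functions $g_{j\beta}$, $f_\beta$ and $\xi\mapsto\zeta_j(\xi)-\xi$ are bounded. An *$\varepsilon$-solution* is a vector $\xi$ with

$$|\zeta_j(\xi_j)-f_{\beta(j)}(a)|\le\varepsilon\quad\text{for all }j .$$

An *$(N,n)$-layout* distributes the channels among $N$ agents, at most $n$ to each. The channels used by any one cell must go to distinct agents, and so must the channels of any one group.

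We say that $\varphi$ has *$n$ bands of quality $Q$* if, for some integer $K_0\le Q$, the interval $(0,1)$ can be cut at multiples of $1/K_0$ into consecutive intervals $J_1,\dots,J_n$ with

$$\int_{J_j}|\varphi-\bar\varphi_j|\ge\frac1Q,$$

where $\bar\varphi_j$ is the mean of $\varphi$ on $J_j$.

**Lemma 1 (Bands)**

(a) *If $\ell\ge n$, then $\varphi$ has $n$ bands of some quality. Under the growth condition of Theorem 1(iii), it has $n$ bands of quality $O(n^2)$ for every $n$.*

(b) *Given $n$ bands of quality $Q$, let $K$ be a multiple of $K_0$. Split $K$ equally likely scenarios into classes of sizes $K|J_1|,\dots,K|J_n|$. Put $\bar\lambda_k=\bar\varphi_j$ on class $j$, and let $\operatorname{osc}_j(Y)$ be the maximum minus the minimum of $Y$ on that class. Then*

$$R_\varphi(Y)\ge\mathbb E[\bar\lambda Y]+\frac1{2QK}\sum_j\operatorname{osc}_j(Y).$$

*Moreover, for $\lambda\in\Lambda$ the numbers $\Delta_j:=\mathbb E[(\bar\lambda-\lambda)\mathbf 1_{\{\text{class}>j\}}]$ are nonnegative, and $\Delta_0=\Delta_n=0$.*

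*Proof* (a) For the first assertion, separate $n$ levels by rational cut points. For the second, cut so that each $J_j$ contains a piece, of length $h$ of order $1/n$, of the interval of growth. On that piece, the $L_1$ distance from $\varphi$ to any constant is at least $ah^2/4$.

(b) Order the scenarios by class, and within each class by $Y$. This lays $Y$ out as a step function $f$ that is nondecreasing on each $J_j$. By (3), $R_\varphi(Y)\ge\int\varphi f$.

On $J_j$, put $\Psi(t)=\int_t^{\sup J_j}(\varphi-\bar\varphi_j)$. This function is concave, vanishes at both ends, and has maximum at least $1/(2Q)$. Hence it is at least $1/(2QK)$ at every interior multiple of $1/K$. Summation by parts gives

$$\int_{J_j}(\varphi-\bar\varphi_j)f=\int_{J_j}\Psi\,df\ge\frac{\operatorname{osc}_j(Y)}{2QK}.$$

Finally, for $S=\{\text{class}>j\}$ we have $\mathbb E[\lambda\mathbf 1_S]\le R_\varphi(\mathbf 1_S)=\mathbb E[\bar\lambda\mathbf 1_S]$. □

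### 4.2 The Simulation

**Proposition 2 (Markets simulate networks)**
*Consider a network with $m$ cells and channels in total, and with an $(N,n)$-layout, $N\le8$. Let the integer $T\ge2$ bound $m$, $1/\varepsilon$, the heights of the coefficients, and the functions $|g_{j\beta}|$, $|f_\beta|$ and $|\zeta_j(\xi)-\xi|$. Suppose $n$ bands of quality $Q$ are given.*

*Then there is an elementary market with $N$ risk-averse agents, dimension at most an absolute constant $D_0$, $(mQ)^{O(1)}$ scenarios, and data of height $(TQ)^{O(1)}$, such that an $\varepsilon$-solution can be read from every $1$-equilibrium of its game. The construction takes time $(mQ\log T)^{O(1)}$, apart from computing the numbers $\bar\varphi_j$ to $O(\log TQ)$ bits.*

*Proof* **Step 1: the scenarios.** Add unused channels, each forming its own group and having $f_\beta=0$, until each agent has $n$ channels. Number each agent's channels by $|\beta|\in\{1,\dots,n\}$.

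Create one scenario for each cell and one for each group, say $m'$ in all. Add further scenarios to reach $K=m'K_0$. To each scenario $k$ and agent $i$, assign a channel $\beta^i_k$ of that agent so that:

- the scenario of a cell or group is assigned all the channels of that cell or group;
- channel $\beta$ is assigned to exactly $K|J_{|\beta|}|$ scenarios.

This is possible by the layout property, because $K|J_j|\ge m'$.

Let $\Gamma=(TQ)^{O(1)}$ be a large integer. We define maps $\Phi_k:\mathbb R^N\to\mathbb R^N$, indexing coordinate $i$ also by its channel $\beta=\beta^i_k$.

- In the scenario of cell $j$, put $\xi_j=-\Gamma w_{\beta(j)}$. Coordinate $\beta(j)$ of $\Phi_k(w)$ is $\zeta_j(\xi_j)$. Every other coordinate is $-\Gamma(w_\beta-g_{j\beta}(\xi_j))$.
- In the scenario of a group, each coordinate $\beta$ belonging to the group is $f_\beta(-w)-w_\beta/\Gamma$.
- In all remaining cases, coordinate $\beta$ is $-\Gamma w_\beta$.

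Each $\Phi^i_k(w)$ differs from $-\Gamma w^i$ or from $-w^i/\Gamma$ by at most $\Gamma T$. Consequently

$$w^i\,\Phi^i_k(w)\le\Gamma^3T^2. \tag{5}$$

Suppose that vectors $w_k$ and numbers $u_\beta$ satisfy, for all $i$, $k$ and $\beta$,

$$\big|\Phi^i_k(w_k)-u_{\beta^i_k}\big|\le\frac1\Gamma,\qquad\Big|\sum_{k:\,\beta^i_k=\beta}w^i_k\Big|\le\frac1\Gamma . \tag{6}$$

We claim that the corresponding $\xi$ is an $\varepsilon/2$-solution. Let $U=\max_\beta|u_\beta|$. Consider a scenario assigned $\beta$, other than the scenario of the group of $\beta$. There $w_\beta$ is within $(U+T+1)/\Gamma$ of what that scenario writes on $\beta$, which is zero if it writes nothing. So in the scenario of the group, $w_\beta$ is within $K(U+T+1)/\Gamma$ of $-a_\beta$.

The first relation in (6), applied in that scenario, yields

$$U\le T+\frac{1+KT}\Gamma+\frac{K(U+T+1)}{\Gamma^2}.$$

Hence $U\le2T$ for large $\Gamma$. Formulas are $T^{O(1)}$-Lipschitz, so $|u_\beta-f_\beta(a)|\le(TK)^{O(1)}/\Gamma$. Since also $|\zeta_j(\xi_j)-u_{\beta(j)}|\le1/\Gamma$, the claim follows.

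**Step 2: the market.** Taking $Q$ integer, set

$$\omega=\frac1{10QK\Gamma^4T^2},\qquad\Theta=4K\Gamma^4T^2,\qquad\bar\lambda^i_k=\bar\varphi_{|\beta^i_k|}.$$

Let $\hat\lambda^i_k$ be a rational approximation of $\bar\lambda^i_k$. For each $k$, write the map $v\mapsto\Phi_k((v-\hat\lambda_k)/\omega)$ as a bounded number of gates

$$y_l=[\mathrm{in}_l(v,y_1,\dots,y_{l-1})]^+,$$

followed by outputs $\mathrm{out}^i(v,y)$, with $\mathrm{in}_l$ and $\mathrm{out}^i$ affine. Let $B$ bound the gate values for $v\in[0,K]^N$.

In scenario $k$, the risk-neutral agent $0$ chooses $v\in[0,K]^N$ and $y_l\in[0,B]$. Agent $i\ge1$ chooses $q^i\in[0,K]$. The shared constraints are $q^i\le v^i$, and the costs are

$$c^0_k=W\Big(\tfrac12\|v\|^2+\sum_{l\ge1}\mu^l(y_l-\mathrm{in}_l)^2\Big),\qquad c^i_k=W\Big(v^i-q^i+\mathrm{out}^i(v,y)+\Theta\,|\beta^i_k|\Big).$$

The parameters $\mu\in(0,1)$ and $W\ge1/\omega$ are chosen below. This market is elementary and has bounded dimension.

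**Step 3: decisions reveal the risk weights.** Let $x$ be a $1$-equilibrium. Insert (3) into the definition of the gap and apply the minimax theorem. We obtain $\lambda^1,\dots,\lambda^N\in\Lambda$ with

$$\sum_{i\ge1}\big(R_\varphi(c^i)-\mathbb E[\lambda^ic^i]\big)+\frac WK\sum_k\epsilon_k\le1. \tag{7}$$

Here $\epsilon_k$ is the suboptimality of the decisions of scenario $k$ for minimizing

$$-\langle\lambda_k,q\rangle+\tfrac12\|v\|^2+\sum_l\mu^l(y_l-\mathrm{in}_l)^2$$

over that scenario's feasible set. All terms in (7) are nonnegative, so $\epsilon_k\le K/W$.

Let $B'$ bound $\sum_l(y_l-\mathrm{in}_l)^2$ on the feasible sets, and put $\epsilon=K/W+\mu B'$. Since $\lambda_k\in[0,K]^N$, we may compare with $q=v=\lambda_k$. This gives

$$\tfrac12\|v-\lambda_k\|^2+\langle\lambda_k,v-q\rangle\le\epsilon .$$

Hence $\|v-\lambda_k\|\le\sqrt{2\epsilon}$, and $(v^i-q^i)^2\le v^i(v^i-q^i)\le\epsilon+K\sqrt{2\epsilon}$.

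Next replace $y_l$ alone by $P_{[0,B]}(\mathrm{in}_l)$. The $l$th term decreases by at least $\mu^l(y_l-P_{[0,B]}(\mathrm{in}_l))^2$, and the later terms increase by at most $\mu^{l+1}B'$. Thus

$$\big(y_l-P_{[0,B]}(\mathrm{in}_l)\big)^2\le\mu B'+\frac K{W\mu^l}.$$

By induction on $l$, the vector $y$ is close to the exact gate values at $v$.

Put $w_k=(\lambda_k-\bar\lambda_k)/\omega$. The number of gates is bounded. We can therefore choose the precision of $\hat\lambda$, then $1/\mu$, and then $W$, all of size $(TQ)^{O(1)}$, so that

$$\big|c^i_k/W-\Phi^i_k(w_k)-\Theta|\beta^i_k|\,\big|\le\omega . \tag{8}$$

In the same way we ensure that replacing $w_k$ by the observable vector $(v_k-\hat\lambda_k)/\omega$ changes the network residuals by at most $\varepsilon/2$. It remains to prove (6).

**Step 4: costs tie within each band.** Fix an agent $i\ge1$, and apply Lemma 1(b) with the classes given by $|\beta^i_k|$. Together with (7), it gives

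$$\frac1{2QK}\sum_j\operatorname{osc}_j(c^i/W)\le\frac1W+\mathbb E\big[(\lambda^i-\bar\lambda^i)\,c^i/W\big].$$

We have $\mathbb E|\lambda^i-\bar\lambda^i|\le2$ and $\mathbb E\big[(\lambda^i-\bar\lambda^i)|\beta^i|\big]=-\sum_j\Delta_j$. Using (5) and (8), we conclude that

$$\frac1{2QK}\sum_j\operatorname{osc}_j(c^i/W)+\Theta\sum_j\Delta_j\le3\omega+\omega\Gamma^3T^2\le4\omega\Gamma^3T^2 .$$

On each class, $\Phi^i_k(w_k)$ therefore oscillates by at most $8QK\omega\Gamma^3T^2+2\omega\le1/\Gamma$. This is the first relation in (6). Also $0\le\Delta_j\le\omega/(K\Gamma)$, and the sum of $w^i_k$ over class $j$ equals $K(\Delta_j-\Delta_{j-1})/\omega$. This gives the second relation. □

*Remark 3 (The role of externalities)* In these markets, the decisions of agent $0$ shift the costs of the other agents additively. A risk-neutral agent ignores such shifts, but for a risk-averse agent they decide which scenarios are bad. Some dependence on rivals' decisions is needed: if each $c^i_k$ depends only on $q^i_k$, the game is the convex program of minimizing $\sum_i\theta^i$ over $C$.

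## 5 Lower Bounds

We reduce End-of-Line to networks. The reduction uses two registers and a controller. We first analyze the controller, and then implement the registers in two ways.

### 5.1 Registers and Their Controller

Fix an injective map $\mathrm{code}$ from vertices to vectors of nonnegative integers, with $\mathrm{code}(0)=0$. Put $\mathrm{next}_1=\mathrm{succ}$ and $\mathrm{next}_2=\mathrm{pred}$.

Register $r\in\{1,2\}$ displays three bounded quantities: a *name* $a_r$, an *output* $o_r$ and a scalar *defect* $e_r$. It receives a *target* $\tau_r$ and a *drive* $\sigma_r\in[0,1]$. It *holds* the vertex $\mathbf x$ if

$$a_r=\mathrm{code}(\mathbf x),\qquad o_r=\mathrm{code}(\mathrm{next}_r(\mathbf x)),\qquad e_r=0 .$$

Its *mismatch* is $m_r=\|\tau_r-a_r\|_1+|e_r|$. We require two properties.

- **(R1)** If $\sigma_r=0$ or $m_r\le2$, then the register holds a vertex or $|e_r|\ge1$.
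- **(R2)** If $\sigma_r=1$ and $\tau_r=\mathrm{code}(\mathbf x)$, then it holds $\mathbf x$.

Write $[\![a]\!]=P_{[0,1]}(a)$ and $\operatorname{sat}_\rho=P_{[-\rho,\rho]}$. Let $T_0$ exceed the absolute values of all quantities to which $\operatorname{sat}$ is applied below. Define, componentwise,

$$\operatorname{sel}(\vartheta;a,a')=a+\operatorname{sat}_{T_0[\![\vartheta]\!]}(a'-a).$$

This equals $a$ for $\vartheta\le0$, equals $a'$ for $\vartheta\ge1$, and always lies between $a$ and $a'$.

The controller has two real variables, a clock $t$ and a switch $b$. It sets

$$\begin{aligned}
\sigma_1&=[\![1-t]\!]+[\![t-3]\!], & \tau_1&=\operatorname{sel}\big(t-1;\,0,\,\operatorname{sel}(3b-1;a_2,o_2)\big),\\
\sigma_2&=[\![4-t]\!], & \tau_2&=\operatorname{sel}(3b-1;a_1,o_1),\\
\chi_r&=1-2[\![\,\|a_r\|_1]\!], & \psi&=\operatorname{sat}_{3[\![2-t]\!]}(3\chi_1)-3[\![t-5]\!],
\end{aligned}$$

and

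$$\begin{aligned}
V_1&=\min\{1-2|e_1|,\ b-\chi_1/2\},\\
V_2&=\min\{1-2m_1,\ 1-2m_2,\ b+\tfrac12,\ -\chi_2\},\\
V_3&=\min\{1-2|e_2|,\ b+\tfrac12,\ -\chi_2\},\\
V&=\operatorname{sel}\big(t-4;\ \operatorname{sel}(t-2;V_1,V_2),\ V_3\big).
\end{aligned}$$

From now on, $\approx$ means equality within $\varepsilon_0=1/100$. The controller's equations are

$$b\approx\operatorname{sat}_1(2b+\psi),\qquad t\approx P_{[-1,7]}(t+V). \tag{9}$$

In the implementations, $t$ and $b$ enter all right sides truncated to $[-2,8]$. By (9), this truncation is inactive.

As the clock advances, control passes from register 1 to register 2. The transfer copies the vertex when $b\approx0$ and follows an edge when $b\approx1$. The signal $V$ pushes the clock forward in consistent states and backward in the others.

**Lemma 2 (The clock stops only at solutions)**
*If (R1), (R2) and (9) hold, then one of the registers holds a solution of End-of-Line.*

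*Proof* The equation for $b$ has the following consequences.

- If $\psi\ge0$, then $b\le\varepsilon_0$ or $b\approx1$. Symmetrically, if $\psi\le0$, then $b\ge-\varepsilon_0$ or $b\approx-1$.
- If $\psi=\pm3$, then $b\approx\pm1$.

For $2\le t\le5$ we have $\psi=0$, so $b$ is within $\varepsilon_0$ of $-1$, $0$ or $1$.

Call a number *decided* if its absolute value is at least $1/4$. Suppose that neither register holds a solution. We show that $V$ is decided.

*Case $t\le1$.* Here $V=V_1$, $\tau_1=0$ and $\psi=3\chi_1$. Suppose $V_1>-1/4$. Then $|e_1|<1$. Also $\|a_1\|_1<1$, since otherwise $\chi_1=-1$ and $b\approx-1$. Thus $m_1\le2$, and by (R1) register 1 holds a vertex, which must be $0$. Then $\chi_1=1$, $b\approx1$ and $V_1\ge1/4$. If $t\le0$, register 1 holds $0$ by (R2), so $V>0$.

*Case $1\le t\le2$.* Here $V=V_1$. We show that $V_1$ is decided for all $1\le t\le3$. Since $\sigma_1=0$, either $|e_1|\ge1$ and $V_1\le-1$, or register 1 holds a vertex. In the latter case $\chi_1=\pm1$ and $\psi\chi_1\ge0$, so $|b-\chi_1/2|\ge1/2-\varepsilon_0$.

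*Case $3\le t\le4$.* Here $V=V_2$. We show that $V_2$ is decided for all $2\le t\le5$. If $V_2>-1/4$, then $m_1,m_2<1$, so by (R1) the registers hold vertices $\mathbf x_1,\mathbf x_2$. The targets are then codes, so $m_1=m_2=0$. It follows that $V_2\ge1/4$. Moreover, $V_2>0$ exactly when both registers hold vertices, $\mathbf x_2\ne0$, and

$$\begin{aligned}
&b\approx0,\ \ \mathbf x_1=\mathbf x_2,\qquad\text{or}\\
&b\approx1,\ \ \mathbf x_2=\mathrm{succ}(\mathbf x_1),\ \ \mathbf x_1=\mathrm{pred}(\mathbf x_2).
\end{aligned} \tag{10}$$

*Case $2\le t\le3$.* Now $V$ lies between the decided numbers $V_1$ and $V_2$, so it suffices to show that their signs agree. We have $V_1>0$ exactly when register 1 holds a vertex $\mathbf x_1$ and either $b\approx1$, or $b\approx0$ and $\mathbf x_1\ne0$. So $V_2>0$ implies $V_1>0$.

Conversely, let $V_1>0$. By (R2), register 2 holds $\mathbf x_1$ if $b\approx0$, and $\mathrm{succ}(\mathbf x_1)$ if $b\approx1$. As $\mathbf x_1$ is not a solution, $\mathrm{pred}(\mathrm{succ}(\mathbf x_1))=\mathbf x_1$. This also rules out $\mathrm{succ}(\mathbf x_1)=0$, which would give $\mathbf x_1=0$ and $\mathrm{succ}(0)=0$. Hence $\mathbf x_2\ne0$, (10) holds, and $V_2>0$.

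*Case $t\ge5$.* Here $V=V_3$. For all $t\ge4$ we have $\sigma_2=0$ and $\psi\le0$, so $V_3$ is decided by (R1). If $t\ge6$, then $b\approx-1$ and $V<0$.

*Case $4\le t\le5$.* Now $V$ lies between $V_2$ and $V_3$. Clearly $V_2>0$ implies $V_3>0$. If $V_3>0$, register 2 holds some $\mathbf x_2\ne0$, and $b\approx0$ or $b\approx1$. By (R2), register 1 holds $\mathbf x_2$ or $\mathrm{pred}(\mathbf x_2)$, respectively. As $\mathbf x_2$ is not a solution, (10) holds and $V_2>0$.

Thus $V$ is always decided. If $V\ge1/4$, then (9) forces $t\approx7$, where $V<0$. If $V\le-1/4$, it forces $t\approx-1$, where $V>0$. Both are contradictions. □

Both implementations store numbers in the same way. For an integer $R\ge1$, a *latch with range $R$* is the following pair of continuous piecewise linear functions on $\mathbb R$.

- For $j=0,\dots,R$, put $\zeta(\xi)=\xi-4j$ and $\operatorname{val}(\xi)=2j$ on $[4j-1,4j+1]$. The first interval is extended to $-\infty$ and the last to $+\infty$.
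- For $j<R$, put $\zeta(\xi)=4j+2-\xi$ on $[4j+1,4j+3]$, and $\operatorname{val}(\xi)=2j+1$ on $[4j+\frac32,4j+\frac52]$.
- On the remaining intervals, interpolate $\operatorname{val}$ linearly.

**Lemma 3 (Latches)**

(a) *If $|\zeta(\xi)|\le1/2$, then $\operatorname{val}(\xi)$ is an integer.*

(b) *If $\tau\in\{0,2,\dots,2R\}$ and $|\zeta(\xi)-2(\tau-\operatorname{val}(\xi))|\le1/2$, then $\operatorname{val}(\xi)=\tau$.*

*Proof* Part (a) is immediate from the definition. For (b), suppose $\operatorname{val}(\xi)\ge\tau+1$. Then $\zeta(\xi)<-1$, which forces $\operatorname{val}(\xi)=0$, a contradiction. Suppose $\tau<\operatorname{val}(\xi)<\tau+1$. Then $\zeta(\xi)>1/2$ by construction, while the hypothesis gives $\zeta(\xi)<1/2$. The case $\operatorname{val}(\xi)<\tau$ is symmetric. □

### 5.2 Trading Levels for Precision

**Proposition 3 (A network on two agents)**
*There is an absolute constant $C_1$ with the following property. For $1\le n\le s$, an End-of-Line instance with $s$ gates reduces to finding an $\varepsilon$-solution of a network with a $(2,C_1n)$-layout. The bound $T$ of Proposition 2 and the time of the reduction are $(s2^{s/n})^{O(1)}$.*

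*Proof* Let $w=\lceil s/n\rceil$. A *table* is a bounded continuous piecewise linear function of one variable, with $2^{O(w)}$ pieces and data of height $(s2^w)^{O(1)}$.

*Storage.* Cut a vertex into at most $n$ nonempty words of at most $w$ bits. Its code is $20$ times the vector of these words, read as integers. In each register, give word $l$ a latch variable $\xi_l$ whose range is the largest value of that word. Omitting the register index, set

$$a_l=10\operatorname{val}(\xi_l),\qquad e=\sum_l\operatorname{dist}\big(\operatorname{val}(\xi_l),2\mathbb Z\big),$$

and impose

$$\zeta(\xi_l)\approx\tfrac15\operatorname{sat}_{T_0\sigma}(\tau_l-a_l). \tag{11}$$

*Evaluation.* We may assume that each output of the register's circuit is a gate. Sort the gates topologically and cut them into $O(n)$ blocks of at most $w$ gates. At most $2w$ wires enter block $h$. Introduce a variable $\varpi_h$, intended to equal the integer whose binary digits are the values on these wires.

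Each such wire is determined by one word or by one earlier $\varpi_{h'}$. The intended value of $\varpi_h$ is therefore a sum of tables applied to the $\xi_l$ and to the earlier $\varpi_{h'}$. We impose this equation within $\varepsilon_0$. The tables of $\xi_l$ depend only on $\operatorname{val}(\xi_l)$, and those of $\varpi_{h'}$ are chosen constant within distance $1/4$ of each integer. Define each output coordinate $o_l$ as a sum of tables of the same kind. If $a$ is the code of a vertex, induction on $h$ shows that each $\varpi_h$ is within $\varepsilon_0$ of its intended value. Hence $o$ is exactly right.

If $\sigma=0$ or the mismatch is at most $2$, then (11) gives $|\zeta(\xi_l)|\le1/2$. By Lemma 3(a), all latch values are integers. Either one is odd and $e\ge1$, or the register holds a vertex. This is (R1). Property (R2) follows from Lemma 3(b).

*The network.* Rewrite (11) as an equation for $\xi_l$, using the table $\xi-\zeta(\xi)$. Introduce a variable for the argument of each positive-part operation in the controller and in the right sides of (11). There are $O(n)$ of these operations. They are nested to bounded depth, and their arguments are bounded, so each can be replaced by a table.

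We now have $O(n)$ variables, and each is equated to a sum of tables of single variables. Because the depth is bounded, solving this system within a suitable $(s2^w)^{-O(1)}$ gives (9), (11) and the equations for the $\varpi_h$. By Lemma 2, it solves End-of-Line.

Give each variable two channels, $\beta$ for agent 1 and $\beta^*$ for agent 2. Each channel is its own group, with $f$ the identity truncated outside the range of its aggregate. Every cell has $\zeta_j(\xi)=\xi$. One cell reads $\beta$ and copies its suitably truncated value to $\beta^*$. Each table is a sum of a constant and $2^{O(w)}$ bounded ramps. For each summand, one cell reads the starred channel of the table's argument and writes that summand on the unstarred channel of the variable being defined.

This is a $(2,O(n))$-layout. For $\varepsilon=(s2^w)^{-O(1)}$, the aggregates of the unstarred channels solve the system to the required accuracy. □

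*Proof of Theorem 1(ii)* Suppose an algorithm runs in time $O((LH)^e)$. Fix an integer $n\ge1$ with $C_1n\le\ell$. By Lemma 1(a), $\varphi$ has $C_1n$ bands of a quality independent of $s$. Propositions 2 and 3 then solve End-of-Line in time $2^{C_2(e+1)s/n}$ times a polynomial in $s$, with $C_2$ absolute. Hypothesis (E) gives $e+1\ge cn/C_2$.

If $\ell=\infty$, this fails for large $n$. If $C_1\le\ell<\infty$, take $n=\lfloor\ell/C_1\rfloor\ge\ell/(2C_1)$. The assertion follows with $\gamma=\min\{c/(2C_1C_2),\,1/C_1\}$, the case $\ell<C_1$ being trivial. □

*Proof of Theorem 1(iii)* Take $n=s$. By Lemma 1(a), $\varphi$ has $C_1s$ bands of quality $O(s^2)$. Propositions 2 and 3 give a polynomial reduction with $H=s^{O(1)}$ and $K\ge s$. □

### 5.3 A Single Level

For $n=1$, the tables above have exponential size. We avoid them by giving each gate its own latch and packing all the gate equations into one number.

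*Proof of Theorem 1(iv)* Write the circuit of each register with NOR gates acting on the negated inputs. Number the inputs $1,\dots,d$ and the gates $d+1,\dots,J$ in topological order. Let $\mathrm{out}(j)$ be the gate that gives the $j$th output bit.

Give each index $j$ a latch of range $2$, and put $v_j=\operatorname{val}(\xi_j)$ and $\mathrm{bit}_j=[2-v_j]^+$. For a gate $j$ with inputs $j'$ and $j''$, put $\mathrm{in}_j=\mathrm{bit}_{j'}+\mathrm{bit}_{j''}$. With $M=200d$ and $\mu_j=M^{J+1-j}$, define $\mathrm{code}(\mathbf x)=2\sum_{j\le d}\mu_j\mathbf x_j$ and

$$\begin{aligned}
a&=\sum_{j\le d}\mu_jv_j,\qquad o=\sum_{j\le d}\mu_j\,\mathrm{bit}_{\mathrm{out}(j)},\\
e&=\sum_{j>d}\mu_j(\mathrm{in}_j-v_j)+\sum_{j\le d}\min\{v_j,|v_j-2|\}.
\end{aligned}$$

Impose

$$\tfrac12\mu_j\,\zeta(\xi_j)\approx\operatorname{sat}_{T_0\sigma}(\tau-a+e),\qquad j=1,\dots,J. \tag{12}$$

The weights satisfy

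$$4\sum_{j'>j}\mu_{j'}+2d\le\frac{\mu_j}{32}. \tag{13}$$

If $\sigma=0$ or the mismatch is at most $2$, then (12) and Lemma 3(a) make all the $v_j$ integers. So $e$ is an integer. If $e=0$, then (13) forces every term of $e$ to vanish. The inputs then have values in $\{0,2\}$, and for each gate $\mathrm{bit}_j$ is twice its correct Boolean value. This proves (R1).

For (R2), let $\sigma=1$ and $\tau=\mathrm{code}(\mathbf x)$, and put $\mathrm{in}_j=2\mathbf x_j$ for $j\le d$. Suppose that $v_{j'}=\mathrm{in}_{j'}$ for all $j'<j$. Then $\mathrm{in}_j\in\{0,2,4\}$, and (12) and (13) give $|\zeta(\xi_j)-2(\mathrm{in}_j-v_j)|\le1/2$. By Lemma 3(b), $v_j=\mathrm{in}_j$. Induction proves (R2).

The network has a single group of eight channels, with aggregates $a_1,o_1,e_1,a_2,o_2,e_2,t,b$. Each latch is a cell. It contributes to its register's three aggregates by linear combinations of $v_j$, $\mathrm{bit}_j$ and $\min\{v_j,|v_j-2|\}$, which are formulas. Rescaling $\xi_j$ by $\mu_j/2$ makes the left side of (12) differ from the identity by a bounded function. Two more cells carry $t$ and $b$.

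The right sides of (9) and (12) are four bounded formulas in the eight aggregates. We attach them, as functions $f_\beta$, to channels that their readers do not write on. Register 1 reads the channel of $a_2$, and register 2 reads that of $a_1$. The cells of $t$ and $b$ read each other's channels. The other four functions $f_\beta$ are zero.

This network has $O(s)$ cells, an $(8,1)$-layout, and $\log T$ polynomial in $s$. If $\ell\ge1$, then $\varphi$ has one band of constant quality. Proposition 2 and Lemma 2 complete the reduction. □

*Remark 4 (Smoothing)* By [16, Prop. 1(iii)], smoothing AVaR with parameter $\tau$ changes it uniformly by $O(\tau)$, and so changes the gap by $O(\tau)$. For a small constant $\tau$, a $\frac12$-equilibrium of the smoothed game is therefore a $1$-equilibrium of the original one. For a mean-AVaR measure with positive weight on AVaR, Theorem 1(iv) thus applies to a single smoothed problem.

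## 6 The Complementarity Model

In the MCP, an agent's risk weight in a scenario multiplies cost and revenue alike. The second stage can then be solved without knowing the weights, and only $z$ links the scenarios.

We use the following result of real algebraic geometry [4, Ch. 13]. For rational polynomials of fixed degree in a fixed number of variables, all realizable sign conditions can be listed in polynomial time. Each comes with an algebraic point realizing it, which can be approximated to any number of bits in polynomial time.

*Proof of Theorem 2* Exponents $O(1)$ depend only on $D$. Let $\eta=\delta H^{-O(1)}$ be sufficiently small. For $z\in Z$, consider the regularized second-stage conditions

$$F_k(q)+\eta q+B_k^\top\nu=0,\qquad0\le\nu\perp b_k-A_kz-B_kq+\eta\nu\ge0. \tag{14}$$

The components of $\nu$ on the shared rows are the prices $\pi_k$. System (14) is a strongly monotone affine VI. It has a unique solution $(q_k(z),\nu_k(z))$, which is continuous and piecewise affine in $z$ [8]. There are at most $2^D$ pieces, one for each active set.

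For $\eta=0$, the system has a solution of norm $H^{O(1)}$, by compactness and Cramer's rule. By monotonicity, the regularized solution has no larger norm. Hence it satisfies (1) and complementarity within $\eta H^{O(1)}$.

The losses $Y^i_k(z)$ are continuous and piecewise quadratic. Consider the inequalities defining $Z$ and the pieces, together with all differences between two quadratic pieces of one agent's losses. These are $O(K^2)$ polynomials in at most $D$ variables. Each sign condition determines a valid piece for every scenario and all comparisons among an agent's losses.

Call an $N$-tuple $\prec$ of orderings *compatible* with $z$ if each $Y^i(z)$ is nondecreasing along its ordering. We can thus compute a list $\mathcal O$ of polynomial length that contains a tuple compatible with every $z\in Z$. For $\prec\in\mathcal O$, put

$$\mathcal G^i(z,\prec)=\nabla I^i(z^i)+\sum_kp_k\,\hat\lambda^{i,\prec}_k\,\big(A_k^\top\nu_k(z)\big)^i,$$

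where $\hat\lambda^{i,\prec}$ is a rational vector within $\eta$ of agent $i$'s weight vector $\lambda^{i,\prec}$.

Compatibility is a closed condition on $z$. The map

$$z\mapsto\operatorname{conv}\{\mathcal G(z,\prec):\ \prec\in\mathcal O\text{ compatible with }z\}$$

therefore has a closed graph and nonempty, convex, uniformly bounded values. By Kakutani's theorem, its VI over $Z$ has a solution. By Carathéodory's theorem, there are then $z\in Z$, compatible tuples $\prec_0,\dots,\prec_D$, and convex weights $t_0,\dots,t_D$ such that

$$\Big\langle\sum_jt_j\,\mathcal G(z,\prec_j),\ \tilde z-z\Big\rangle\ge0\quad\text{for every vertex }\tilde z\text{ of }Z. \tag{15}$$

For a given sign condition and given tuples, this is a polynomial system of bounded degree in at most $2D+1$ variables. Trying all choices, we find a solution in polynomial time.

It remains to check optimality. The vector $\lambda^i=\sum_jt_j\lambda^{i,\prec_j}$ attains the maximum in (3) for $Y^i(z)$. Let $(\tilde z^i,\tilde q^i)$ be feasible for agent $i$, with losses $\tilde Y^i$ at the same prices and rivals' decisions. Convexity of $c^i_k$ and (14) give

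$$\tilde Y^i_k-Y^i_k\ge\big\langle(A_k^\top\nu_k)^i,\ \tilde z^i-z^i\big\rangle-\eta H^{O(1)}.$$

By (3), $R^i(\tilde Y^i)-R^i(Y^i)\ge\mathbb E[\lambda^i(\tilde Y^i-Y^i)]$. Convexity of $I^i$ and (15) now show that the deviation gains at most $\eta H^{O(1)}$.

We have obtained a $\delta/2$-equilibrium. All its defining inequalities are $H^{O(1)}$-Lipschitz in $(z,q,\pi)$. Rounding to a rational point with $z\in Z$ and $\pi\ge0$ gives a $\delta$-equilibrium. □
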